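# The Exact Data Rate for Stabilizing Control under Denial-of-Service Attacks When the Encoder May Stay Silent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a disturbance-free linear process whose state is sent over a slotted, acknowledgment-based network with a finite packet alphabet. The network is subject to Denial-of-Service (DoS) attacks of limited average frequency and duration, with arbitrary offsets. The encoder may leave a slot unused, but the decoder cannot tell an unused slot from a jammed one. We give a necessary and sufficient condition for exponential convergence of the state, over all deterministic protocols. The threshold is the value of an explicit optimization problem in three variables. The condition is weaker than the sufficient condition of Feng, Cetinkaya, Ishii, Tesi and De Persis. On a region of DoS parameters that we determine exactly, it also passes the limit of every protocol that transmits in each slot. Our optimal protocol uses non-explicit codes of growing length, so we also give a simple protocol whose rate approaches the threshold as attacks become infrequent. An example compares the resulting packet sizes.

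## I. Introduction

When a feedback loop is closed over a digital network, its stability depends on how much information reaches the controller. An adversary can reduce this amount by blocking transmissions. This paper asks exactly how large the packets must be to withstand such Denial-of-Service (DoS) attacks.

For reliable channels, the data-rate theorem gives the answer in terms of the unstable eigenvalues of the process [1], [2]. There are counterparts for random rates and losses [3], [4], for transmissions confined to a prescribed set of times [5], and for estimation over worst-case finite-state channels [6].

De Persis and Tesi [7] modeled DoS through its average frequency and duration. For this model, Feng, Cetinkaya, Ishii, Tesi and De Persis [8] showed that it suffices to divide the classical bit rate of each mode by a lower bound on the fraction of successful transmissions. Related work treats variable bit rates [9], output feedback and unknown initial bounds [10], attacks on both channels [11], and nonlinear processes [12], [13]. These works provide sufficient conditions for particular designs.

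It is also known that the timing of packets carries information [14]–[16]. Closest to our setting, Pearson, Hespanha and Liberzon [17] treat the absence of a packet as an extra symbol of a noiseless channel. Silence has been proposed as a defense against jamming [18]. In coding theory, Deppe, Lebedev, Maringer and Polyanskii [19] construct feedback codes against an adversary who can turn a limited total number of ones into zeros.

In this paper we keep the network and the attack model of [8] and optimize over all deterministic protocols, including those that skip transmissions. Two difficulties arise. First, the attacker can forge silence. Second, the attacker has two budgets, so the cost of destroying a packet depends on when the previous one was sent. We solve the resulting game by constructing a retransmission schedule and a matching bound for the attacker. To our knowledge, the exact threshold for this problem was not known.

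Section II presents the framework and our contribution. Section III proves the necessary and sufficient condition. Section IV gives a simple protocol, Section V an example, and Section VI the conclusions.

**Notation.** We write $\log$ for the base-2 logarithm and $\|\cdot\|$ for the Euclidean or spectral norm. The symbol $|\cdot|$ denotes absolute value, cardinality or total length, according to context. Expectation is $\mathbb E$, and $\mathbf 1\{\cdot\}$ is an indicator.

## II. Framework

### A. System description

The process is
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^{n_x},\tag{1}$$
with $(A,B)$ stabilizable. The encoder measures the state, and the decoder is co-located with the actuator. They share the *slots* $t_k=k\Delta$, $k=0,1,\dots$

There are $M\ge1$ different packets. Packets of $R$ bits correspond to $M=2^R$, so $M=1$ means that packets have no payload. In slot $k$ the encoder chooses $\chi_k\in\{0,1,\dots,M\}$, where $0$ means that nothing is sent. The decoder observes
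$$y_k=\begin{cases}0,&\text{if DoS is active at }t_k,\\ \chi_k,&\text{otherwise.}\end{cases}$$
As in [8], packets and acknowledgments have no delay, and every received packet is acknowledged. Hence the encoder also knows $y_k$. Neither side has any other means of sensing DoS.

A *protocol* consists of deterministic rules of the following kind. The symbol $\chi_k$ is a function of $y_0,\dots,y_{k-1}$ and of the state on $[0,t_k]$. The input on $[t_k,t_{k+1}[$ is an integrable function determined by $y_0,\dots,y_k$.

### B. System transformation

Let $\tilde A=SAS^{-1}$ be the real Jordan form of $A$, and put $z=Sx(0)$. Let $c_l$ be the real part of the eigenvalue of the block containing coordinate $l$. For $\sigma\ge0$, define
$$\Lambda(\sigma):=\Delta\log e\sum_{l=1}^{n_x}\max\{0,c_l+\sigma\}.$$

Given an estimate $\hat z(t)$ of $z$ that is constant between slots, the decoder applies
$$\dot\psi=A\psi+Bu,\quad \psi(0)=0,\qquad u=K\big(\psi+S^{-1}e^{\tilde At}\hat z(t)\big).\tag{2}$$

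**Lemma 1.** Suppose that $A+BK+\sigma I$ is Hurwitz and that $|\hat z_l(t)-z_l|\le\Gamma_0e^{-\mu_lt}$ for all $l$ and $t\ge0$, where $\mu_l>c_l+\sigma$. Then
$$\|x(t)\|\le\Gamma_1(\Gamma_0+\|x(0)\|)e^{-\sigma t},$$
with $\Gamma_1$ independent of $x(0)$, $\hat z$ and $\Gamma_0$.

*Proof.* Since $x=\psi+S^{-1}e^{\tilde At}z$, we have
$$\dot x=(A+BK)x+BKS^{-1}e^{\tilde At}(\hat z-z).$$
Column $l$ of $e^{\tilde At}$ is bounded by a polynomial times $e^{c_lt}$. The forcing term is therefore at most a constant times $\Gamma_0e^{-\sigma t}$. The matrix $e^{(A+BK)t}$ decays at a rate strictly greater than $\sigma$, so variation of constants gives the claim. ∎

### C. Time-constrained DoS

A DoS signal is a finite or infinite sequence of disjoint intervals $H_n=\{h_n\}\cup[h_n,h_n+\tau_n[$, with $h_n,\tau_n\ge0$. Let $n(\tau,t)$ count the $h_n$ in $[\tau,t]$, and let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_nH_n$. The following assumptions are those of [7], [8].

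**Assumption 1** (DoS frequency). For all $t\ge\tau\ge0$, $\;n(\tau,t)\le\eta+(t-\tau)/\tau_D$.

**Assumption 2** (DoS duration). For all $t\ge\tau\ge0$, $\;|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$.

Throughout, $\tau_D$ and $T$ are fixed and satisfy
$$a:=\frac{\Delta}{\tau_D}>0,\qquad b:=\frac1T>0,\qquad a+b<1.\tag{3}$$
We write $\mathcal D(\eta,\kappa)$ for the set of signals that satisfy both assumptions with offsets $\eta,\kappa\ge0$.

**Lemma 2.** Consider a signal in $\mathcal D(\eta,\kappa)$ and the time interval spanned by $N$ consecutive slots. At most $\eta+1+aN$ DoS intervals meet it, and their total length inside it is at most $\kappa+bN\Delta$. If packets lost in the same DoS interval are at least $G$ slots apart, then the number $f$ of packets lost in these slots satisfies
$$Gf\le(b+Ga)N+G(\eta+1)+\kappa/\Delta.$$

*Proof.* At most one of the DoS intervals starts before the first slot, so the first claim follows from the assumptions. An interval of length $\ell$ contains at most $1+\ell/(G\Delta)$ lost packets. Summing over the intervals gives the second claim. ∎

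**Definition 1.** A protocol *achieves the rate* $\sigma\ge0$ on $\mathcal D(\eta,\kappa)$ if for each $\varrho>0$ there is $\Gamma>0$ such that
$$\|x(t)\|\le\Gamma e^{-\sigma t},\qquad t\ge0,\tag{4}$$
for all $\|x(0)\|\le\varrho$ and all signals in $\mathcal D(\eta,\kappa)$. It is *stabilizing* if there is one $\sigma>0$ that it achieves on every $\mathcal D(\eta,\kappa)$.

This is the type of convergence established in [8]: the offsets affect the constant but not the exponent.

### D. Literature review

In our notation, the main theorem of [8] reads as follows.

**Theorem 1** ([8, Theorem 2]). Assume (3), and suppose that a bound on $x(0)$ is known. Let the scheme of [8] send $R_l$ bits for coordinate $l$ in every slot, with the same integer $R_l$ throughout each Jordan block. If
$$R_l>\frac{c_l\Delta\log e}{1-a-b}\qquad\text{whenever }c_l\ge0,\tag{5}$$
then the state converges exponentially to zero, for any $\eta$ and $\kappa$.

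If $A$ is not Hurwitz and $M=2^{\sum_lR_l}$, then (5) implies
$$\Lambda(0)<(1-a-b)\log M.\tag{6}$$
Standard time-sharing and counting arguments show that (6) is the limit for protocols that transmit in every slot (Remarks 1 and 3). We therefore take (6) as the benchmark.

### E. Paper contribution

Let $\Omega$ be the set of triples $(\alpha,\beta,\gamma)$ with $0<\alpha\le\gamma<1$ and $0<\beta\le\gamma$. For such a triple, define the integer $G\ge1$ and the number $\delta$ by
$$\gamma^{G+1}<\alpha\le\gamma^G,\qquad \delta:=\max\{0,\beta^G-\alpha\}.$$
Let $r$ be the solution in $[1,1/\gamma[$ of
$$r=1+\delta r^{G+1}.\tag{7}$$
It exists and is unique. Indeed, $1+\delta r^{G+1}-r$ is convex, is nonnegative at $1$, and is negative at $1/\gamma$ because $\delta<\gamma^G-\gamma^{G+1}$. Put
$$F:=\sum_{j=1}^{G+1}\gamma^j-(\alpha-\gamma^{G+1})\frac{r\gamma}{1-r\gamma}.$$
We call the triple *admissible* if $MF\ge1$, and define
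$$\boxed{\;C_M:=\sup\Big\{\log\frac{\alpha^a\beta^b}{\gamma}\;:\;(\alpha,\beta,\gamma)\in\Omega,\ MF\ge1\Big\}.\;}\tag{8}$$
The logarithm in (8) is the *value* of the triple. One may read $-\log\alpha$ as the price of launching an attack, and $-\log\beta$ as the price of prolonging it by one slot.

Under (3), we prove three results.

1. A stabilizing protocol exists if and only if $\Lambda(0)<C_M$. It needs no knowledge of $\eta$, $\kappa$ or a bound on $x(0)$.

2. The threshold $C_M$ is never smaller than the right-hand side of (6). It is strictly larger exactly when
$$\frac1T+(M+1)\frac{\Delta}{\tau_D}<1\qquad\text{or}\qquad\frac1T+\frac{\Delta}{\tau_D}<\frac1M.\tag{9}$$

3. If a bound on $x(0)$ is known, a simple protocol works under a closed-form condition. Its threshold and $C_M$ both tend to $(1-1/T)\log(M+1)$ as $\Delta/\tau_D\to0$.

## III. Exact data rate

### A. Bounds on the threshold

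For an integer $G\ge1$ with $MG\ge2$, let $\gamma_G\in\,]0,1[$ solve
$$M(\gamma_G+\gamma_G^2+\dots+\gamma_G^G)=1.\tag{10}$$

**Lemma 3.** Every admissible triple satisfies $1/\gamma\le M+1-M\alpha$. For every $G$ as above,
$$(1-b-Ga)\log\frac1{\gamma_G}\le C_M\le(1-b)\log(M+1).\tag{11}$$
Moreover, $C_M\ge(1-a-b)\log M$, with strict inequality if $M(a+b)<1$. In particular, $C_M>0$.

*Proof.* Since $r\ge1$ and $\alpha>\gamma^{G+1}$, we have $F\le(1-\alpha)\gamma/(1-\gamma)$, with equality when $\delta=0$. This proves the first claim. The upper bound in (11) follows from it and from $\alpha^a\beta^b\le\gamma^b$.

The triple $(\gamma_G^G,\gamma_G,\gamma_G)$ has $\delta=0$ and $MF=1$. Its value is the lower bound in (11).

Finally, take $\alpha=\beta<1/M$ and $\gamma=1/(M+1-M\alpha)$. Then $\alpha\le\gamma$, because $(1-\alpha)(1-M\alpha)\ge0$. Also $\delta=0$ and $MF=1$. The value is
$$\log(M+1-M\alpha)+(a+b)\log\alpha.$$
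At $\alpha=1/M$ this expression equals $(1-a-b)\log M$, and its derivative has the sign of $M(a+b)-1$. The remaining claims follow. For $M=1$, the inequality is strict by (3). ∎

### B. Strategies and their weights

Consider a block of $N$ slots, numbered $1,\dots,N$. A *strategy* $\pi$ assigns a symbol $\chi_k$ to each past $(y_1,\dots,y_{k-1})$. A word $y\in\{0,\dots,M\}^N$ is *compatible* with $\pi$ if $y_k\in\{0,\chi_k\}$ for all $k$. Slot $k$ is then an *attempt* if $\chi_k\ne0$, and the attempt *fails* if $y_k=0$.

An *$(n,d)$-cover* of a compatible pair $(\pi,y)$ is a family of $n$ disjoint closed time intervals of total length $d\Delta$ that contains every failed attempt and no successful one. The endpoints must be slots of the block, and single points are allowed. Thus $n,d\in\{0,\dots,N\}$. Jamming exactly these intervals makes $\pi$ produce $y$.

Fix a triple in $\Omega$ and put $\phi(g)=\max\{\alpha,\beta^g\}$. We assign a factor to each failed attempt. The factor is $\phi(g)$ if the preceding attempt in the block also failed and took place $g$ slots earlier. Otherwise it is $\alpha$. The *weight* $W(\pi,y)$ is the product of these factors, and it is zero for incompatible pairs. Weighting messages by the adversary's effort is an idea that goes back to Berlekamp [20].

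**Lemma 4.**

(i) If $\pi$ produces $y$ under a signal in $\mathcal D(\eta,\kappa)$, then $W(\pi,y)\ge\alpha^{\eta+1+aN}\beta^{\kappa/\Delta+bN}$.

(ii) Every compatible pair has an $(n,d)$-cover with $W(\pi,y)=\alpha^n\beta^d$.

*Proof.* (i) The attempts inside one DoS interval are consecutive and all fail. The first has a factor of at least $\alpha$. Each later one has a factor of at least $\beta^g$, where $g$ is its distance from the previous one. Multiply over the intervals and use Lemma 2.

(ii) Open a new interval at each failed attempt whose factor is $\alpha$. At any other failed attempt the factor is $\beta^g$, and we extend the current interval by $g$ slots. ∎

Every word splits uniquely into *phrases*, followed by a *tail* of $L\ge0$ zeros. A phrase of length $j$ consists of $j-1$ zeros and then a nonzero symbol. The first failure after a success has factor $\alpha$, so the weight factorizes over the phrases and the tail.

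The next two lemmas show that $MF=1$ separates what the encoder can guarantee from what the attacker can force.

**Lemma 5.** If $MF\ge1$, then for every $N$ there is a random strategy $\pi$ such that
$$\mathbb E\,W(\pi,y)\le\frac{M}{1-\gamma}\,\gamma^N\qquad\text{for every word }y.$$

*Proof. Step 1: an auxiliary sequence.* Set $\theta_1=\dots=\theta_G=0$ and consider the equations
$$\theta_j=\gamma\theta_{j+1}+\gamma^{-G}\big(\alpha-\gamma^{G+1}+\delta\theta_{j-G}\big),\qquad j>G.$$
Since $\gamma^{G+1}<\alpha\le\alpha+\delta\le\gamma^G$, the right-hand side maps $[0,1]$-valued sequences to $[0,1]$-valued sequences. It is a contraction in the supremum norm, with constant $\gamma+\delta\gamma^{-G}<1$. Hence there is a solution with $\theta_j\in[0,1]$. After shifting the index, the equations read
$$\alpha+\delta\theta_j=\gamma^G\theta_{j+G}+\gamma^{G+1}(1-\theta_{j+G+1}),\qquad j\ge1.\tag{12}$$

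Let $\xi=r\gamma<1$ and $\Theta=\sum_j\theta_j\xi^j$. Multiplying (12) by $\xi^j$ and summing gives
$$(\alpha-\gamma^{G+1})\frac{\xi}{1-\xi}+\delta\Theta=(r^{-G}-r^{-G-1})\Theta+\gamma^{G+1}\theta_{G+1}.$$
The terms in $\Theta$ cancel by (7). Therefore
$$F=\sum_{j=1}^{G+1}\gamma^j(1-\theta_j).\tag{13}$$

*Step 2: a random schedule.* Define a Markov chain $s_1<s_2<\cdots$ as follows. For $1\le j\le G+1$, let $s_1=j$ with probability $\gamma^j(1-\theta_j)/F$. Given $s_i=j$, let
$$s_{i+1}=\begin{cases}j+G&\text{with probability }\gamma^G\theta_{j+G}/(\alpha+\delta\theta_j),\\ j+G+1&\text{with probability }\gamma^{G+1}(1-\theta_{j+G+1})/(\alpha+\delta\theta_j).\end{cases}$$
These are probability distributions by (13) and (12). Put
$$w_0=1,\qquad w_1=\alpha,\qquad w_i=w_{i-1}\phi(s_i-s_{i-1})\quad(i\ge2),\tag{14}$$
and note that $\phi(G)=\alpha+\delta$ and $\phi(G+1)=\alpha$. Define
$$f_j=\sum_i\mathbb E\big[w_{i-1}\mathbf 1\{s_i=j\}\big],\qquad \bar f_j=\sum_i\mathbb E\big[w_i\mathbf 1\{s_i=j\}\big].$$
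We claim that
$$f_j=\gamma^j/F,\qquad\bar f_j=(\alpha+\delta\theta_j)\gamma^j/F.$$

For $j\le G$ only $i=1$ contributes, and the claim holds. Let $j>G$, and assume the claim for smaller indices. By the Markov property, jumps of length $G$ contribute to $f_j$ the amount
$$\bar f_{j-G}\,\frac{\gamma^G\theta_j}{\alpha+\delta\theta_{j-G}}=\frac{\gamma^j\theta_j}{F}.$$
The only other contribution is $\gamma^j(1-\theta_j)/F$. It comes from $s_1$ if $j=G+1$, and from jumps of length $G+1$ if $j>G+1$. In $\bar f_j$ these two contributions are multiplied by $\alpha+\delta$ and $\alpha$, respectively. This proves the claim. In particular, $f_j\le M\gamma^j$.

*Step 3: the strategy.* Draw an independent schedule for each $k\in\{0,\dots,N\}$. Draw also an independent, uniformly distributed nonzero symbol for each slot. Suppose that the latest nonzero output occurred in slot $k$, with $k=0$ if there has been none. Until the next nonzero output, the strategy sends the drawn symbols in the slots $k+s_1,k+s_2,\dots$ given by schedule $k$, and is silent in the other slots.

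For fixed $y$, the factors of $W(\pi,y)$ belonging to the phrases and to the tail are independent. The factor of a phrase of length $j$ has mean $f_j/M\le\gamma^j$. The factor of a tail of length $L$ is $w_{i-1}$, where $i$ is the first index with $s_i>L$. Its mean is at most $\sum_{j>L}f_j\le M\gamma^L/(1-\gamma)$. Multiplying these bounds completes the proof. ∎

**Lemma 6.** If $MF\le1$, then for every finite family $(\pi_x)_{x\in\mathcal S}$ of strategies on $N$ slots there is a word $y$ with
$$\sum_{x\in\mathcal S}W(\pi_x,y)\ge\frac{\gamma^N}{N+1}\,|\mathcal S|.$$

*Proof. Step 1: multipliers.* For $j\ge1$, put
$$q_j=r^{\max\{0,\,j-G-1\}}-\alpha r^j.$$
If $\delta=0$, then $r=1$. If $\delta>0$, then (7) and $\beta r<1$ give $\alpha r^{G+1}=(\beta r)^Gr-(r-1)\le1$. In both cases $q_j\ge0$. Summing geometric series gives $\sum_jq_j\gamma^j=F$.

We next show that
$$q_j+\alpha r^j\ge1,\qquad q_j+\phi(g)r^j\ge r^{j-g}\qquad(j,g\ge1).\tag{15}$$
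The first inequality is immediate. Since $q_j\ge r^j(r^{-G-1}-\alpha)$, the second follows from
$$\phi(g)-\alpha\ge r^{-g}-r^{-G-1}.\tag{16}$$
If $g>G$ or $\delta=0$, the right-hand side of (16) is nonpositive. Otherwise, by (7), it equals $\sum_{i=g}^G\delta r^{G-i}$. The term $i=G$ is $\beta^G-\alpha$. Each term with $i<G$ is at most $\beta^i-\beta^{i+1}$, because $\delta\le\beta^G(1-\beta)$ and $r\le1/\beta$. The sum is thus at most $\beta^g-\alpha$, which proves (16).

*Step 2: their total mass.* If $y$ has phrases of lengths $j_1,\dots,j_m$ and a tail of length $L$, set $q(y)=q_{j_1}\cdots q_{j_m}r^L$. Let $U_0=1$ and $U_k=\sum_{j=1}^kMq_j\gamma^jU_{k-j}$. Since $MF\le1$, induction gives $U_k\le1$. Hence
$$\gamma^N\sum_yq(y)=\sum_{L=0}^N(r\gamma)^LU_{N-L}\le N+1.\tag{17}$$

*Step 3: a bound for each strategy.* We prove by induction on $N$ that every $\pi$ satisfies
$$\sum_yq(y)W(\pi,y)\ge1.\tag{18}$$
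For $N=0$ the sum is $1$. For $N\ge1$, let $s_1<\dots<s_m$ be the attempts of $\pi$ along the all-zero word, where possibly $m=0$. Put $s_0=0$ and define $w_i$ by (14).

The all-zero word contributes $w_mr^N$. By the induction hypothesis, applied after slot $s_i$, the words whose first nonzero symbol is in slot $s_i$ contribute at least $q_{s_i}w_{i-1}$. By (15),
$$q_{s_i}w_{i-1}\ge w_{i-1}r^{s_{i-1}}-w_ir^{s_i}.$$
These terms telescope, so the sum in (18) is at least $1-w_mr^{s_m}+w_mr^N\ge1$.

Summing (18) over $\mathcal S$ and using (17) proves the lemma. ∎

### C. Design of the encoding and decoding systems

We now turn Lemma 5 into a transmission scheme that does not depend on $\eta$ or $\kappa$. The decoder first narrows the message down to a short list, which the encoder then resolves using feedback. This two-stage idea is classical [21].

**Lemma 7.** Let $0<C'<C_M$, and let the encoder know an infinite binary sequence $\omega$. There are deterministic rules under which the decoder maintains a finite string $\hat\omega(t)$ with the following properties.

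(i) The length of $\hat\omega(t)$ is bounded by a nondecreasing function of $t$ alone.

(ii) For all $\eta,\kappa$ there is $t_*$ such that, for every $\omega$, every signal in $\mathcal D(\eta,\kappa)$ and every $t\ge t_*$, the string $\hat\omega(t)$ is a prefix of $\omega$ of length at least $C't/\Delta$.

*Proof. Codebooks.* Choose an admissible triple of value $C'+3\epsilon$ with $\epsilon>0$. Put $\ell_N=\lfloor(C'+\epsilon)N\rfloor$. To each message of $\ell_N$ bits, assign an independent strategy from Lemma 5. The *list* of a word $y$ consists of the messages whose strategy satisfies
$$W(\pi,y)\ge(2^{-\epsilon}\alpha^a\beta^b)^N.$$
By Markov's inequality, a given message is on a given list with probability at most
$$\frac{M}{1-\gamma}2^{-(C'+2\epsilon)N},$$
which is at most $2^{-\ell_N}$ for large $N$. The probability that some list has $N$ or more entries is then at most
$$(M+1)^N\binom{2^{\ell_N}}{N}2^{-\ell_NN}\le\frac{(M+1)^N}{N!}.$$
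This tends to zero. For each $N\ge N_0$ we can therefore fix a deterministic codebook whose lists all have fewer than $N$ entries. We take $N_0$ so large that also $\ell_N>\lceil3\log N\rceil$ and $N\ell_N<N^3$ for $N\ge N_0$.

*Frames.* The string $\hat\omega$ is initially empty. Time is divided into frames indexed by $N=N_0,N_0+1,\dots$, each with three steps.

1. Let $p$ be the length of the longest common prefix of $\hat\omega$ and $\omega$. The message consists of $p$, written with $\lceil3\log N\rceil$ bits, and the $\ell_N-\lceil3\log N\rceil$ bits of $\omega$ that follow position $p$. The encoder runs the strategy of this message for $N$ slots.

2. Both sides compute the list of the received word, in lexicographic order. The encoder sends the position of its message, or the first position if the message is absent, using $\lceil\log N\rceil$ bits. Each bit occupies $\lceil\sqrt N\rceil$ slots. The encoder transmits in all of them for a one and in none for a zero. The decoder reads a one if any packet arrives.

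3. The decoder looks up the message at that position. It truncates $\hat\omega$ to at most the indicated length and appends the data bits. If the position does not exist, it leaves $\hat\omega$ unchanged.

The encoder can track $\hat\omega$ because it knows all outputs. The string grows by at most $\ell_N$ bits in frame $N$. This proves (i). It also gives $p<N^3$, so $p$ fits in its field.

*Correctness.* Fix $\eta$ and $\kappa$. For $N$ beyond some $N_1(\eta,\kappa)$, Lemma 4(i) shows that the true message is on the list. After enlarging $N_1$, Lemma 2 with $G=1$ and (3) show that attempts in $\lceil\sqrt N\rceil$ consecutive slots cannot all fail. Thus every frame $N\ge N_1$ is decoded correctly.

Frame $N_1$ removes any earlier errors. After frame $N\ge N_1$, the string is therefore a prefix of $\omega$ of length at least $(C'+\epsilon-o(1))N^2/2$. Frame $N+1$ ends after $(1+o(1))N^2/2$ slots in total. Both estimates are uniform in $\omega$ and in the signal, which proves (ii). ∎

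### D. Construction of the attack

Lemma 6 controls a single weighted combination of frequency and duration, whereas the attacker must respect both budgets on every time window. We achieve this by adapting the two prices to the budget already spent. The device is borrowed from approachability and virtual-queue arguments [22], [23].

**Lemma 8.** For each $\epsilon>0$ there are $N,\eta,\kappa$ with the following property. Take any protocol, any finite nonempty set $\mathcal S_0$ of initial states and any integer $m\ge1$. Then there is a subset $\mathcal S_m\subseteq\mathcal S_0$ with
$$|\mathcal S_m|\ge2^{-(C_M+3\epsilon)Nm}|\mathcal S_0|\tag{19}$$
whose elements all produce the same outputs $y_0,\dots,y_{Nm-1}$, each under its own signal in $\mathcal D(\eta,\kappa)$.

*Proof.* Choose $N$ with $2^{\epsilon N}\ge\max\{(N+1)^3,(M+1)^{1/a}\}$. Divide the slots into blocks of length $N$, indexed by $i=0,1,\dots$ We construct nested sets $\mathcal S_i$ and vectors $Q_i\in\mathbb R^2_{\ge0}$, starting from $Q_0=0$.

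*Step 1: one block.* Suppose that the elements of $\mathcal S_i$ have produced the same outputs before block $i$. The trajectory is determined by the initial state and the outputs. Hence each $x\in\mathcal S_i$ induces a strategy $\pi_x$ on block $i$. Set
$$\alpha=2^{-\epsilon Q_{i,1}},\qquad\beta=2^{-\epsilon Q_{i,2}},\qquad\gamma=2^{-C_M-\epsilon}\alpha^a\beta^b<1.$$
We claim that there are a word $y$, integers $n_i,d_i$ and a set $\mathcal S_{i+1}\subseteq\mathcal S_i$ such that $(\pi_x,y)$ is compatible and has an $(n_i,d_i)$-cover for each $x\in\mathcal S_{i+1}$, and
$$\alpha^{n_i}\beta^{d_i}|\mathcal S_{i+1}|\ge2^{-\epsilon N}\gamma^N|\mathcal S_i|.\tag{20}$$
We use the first of the following cases that applies.

- *Case 1: $\gamma\le1/(M+1)$.* Do not attack, so that $n_i=d_i=0$. Keep the states that produce the most frequent of the $(M+1)^N$ words.

- *Case 2: $\alpha>\gamma$.* Jam every slot with a separate pulse and keep all states. Here $(n_i,d_i)=(N,0)$.

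- *Case 3: $\beta>\gamma$.* Jam the block with one interval and keep all states. Here $(n_i,d_i)=(1,N-1)$. Since $\alpha^a\ge\gamma>1/(M+1)$, we have $\alpha\ge2^{-\epsilon N}$, and (20) holds.

- *Case 4: $(\alpha,\beta,\gamma)\in\Omega$.* The value of the triple is $C_M+\epsilon$, so $MF<1$ by (8). Take $y$ from Lemma 6. Sort the compatible states by the pair $(n,d)$ of Lemma 4(ii), and keep the class of largest total weight. There are at most $(N+1)^2$ classes, so (20) holds.

Now put
$$v_i=(n_i/N-a,\ d_i/N-b),\qquad Q_{i+1}=\max\{0,Q_i+v_i\},$$
where the maximum is componentwise.

*Step 2: the size of $\mathcal S_m$.* We have $\|Q_{i+1}\|^2\le\|Q_i\|^2+2Q_i^{\mathrm T}v_i+2$. Taking logarithms in (20) therefore gives
$$\frac1N\log\frac{|\mathcal S_i|}{|\mathcal S_{i+1}|}\le C_M+2\epsilon-\epsilon Q_i^{\mathrm T}v_i\le C_M+3\epsilon-\frac\epsilon2\big(\|Q_{i+1}\|^2-\|Q_i\|^2\big).$$
Summing over $i<m$ proves (19).

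*Step 3: the DoS constraints.* In Case 1, neither component of $Q_i$ increases. In the other cases $\gamma>1/(M+1)$, so $\epsilon(aQ_{i,1}+bQ_{i,2})<\log(M+1)$, and each component increases by at most one. All components are therefore bounded by
$$\bar Q=1+\frac{\log(M+1)}{\epsilon\min\{a,b\}}.$$
Since $v_i\le Q_{i+1}-Q_i$, any $k$ consecutive blocks satisfy
$$\sum n_i\le N(\bar Q+ak),\qquad\sum d_i\le N(\bar Q+bk).$$

For $x\in\mathcal S_m$, collect its covers from the $m$ blocks. Prolong the $j$-th interval, $j=1,2,\dots$, by $2^{-j}\Delta$, and make it open on the right. The result is a DoS signal that jams the same slots, with at most $\Delta$ of additional duration. A window $[\tau,t]$ meets at most $2+(t-\tau)/(N\Delta)$ of the block spans $[iN\Delta,(i+1)N\Delta[$. Hence Assumptions 1 and 2 hold with $\eta=N(\bar Q+2)$ and $\kappa=(\eta+1)\Delta$. ∎

### E. Main result

**Theorem 2.** Consider the process (1) and the network of Section II-A with $M\ge1$. Assume (3), and let $\sigma\ge0$.

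(i) Suppose that $\Lambda(\sigma)<C_M$ and that $A+BK+\sigma I$ is Hurwitz for some $K$. Then a single protocol achieves the rate $\sigma$ on every $\mathcal D(\eta,\kappa)$.

(ii) Suppose that $\Lambda(\sigma)>C_M$. Then there are $\eta,\kappa$ such that no protocol achieves the rate $\sigma$ on $\mathcal D(\eta,\kappa)$. This holds even if the protocol is designed for these offsets and only $\|x(0)\|\le1$ is considered.

(iii) A stabilizing protocol exists if and only if
$$\Delta\log e\sum_{l:\,c_l>0}c_l<C_M.$$

*Proof.* (i) Choose $C'$ with $\Lambda(\sigma)<C'<C_M$. There are positive rationals $p_l$ such that
$$\sum_lp_l=1,\qquad\mu_l:=\frac{p_lC'}{\Delta\log e}>c_l+\sigma.\tag{21}$$
Let $\nu$ be the least nonnegative integer with $\max_l|z_l|<2^\nu$. The sequence $\omega$ begins with $\nu$ ones and a zero. It continues with the binary digits of the numbers $(1+2^{-\nu}z_l)/2$, interleaved in a fixed periodic pattern in which coordinate $l$ has frequency $p_l$.

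The encoder sends $\omega$ as in Lemma 7. The decoder obtains $\hat z(t)$ by padding $\hat\omega(t)$ with zeros and inverting this encoding. It then applies (2).

Fix $\eta,\kappa,\varrho$. The integer $\nu$ is bounded for $\|x(0)\|\le\varrho$. By Lemma 7(ii), after a time that depends only on $\eta,\kappa,\varrho$, the decoder knows $\nu$ and at least $p_lC't/\Delta-O(1)$ digits of coordinate $l$. Before that time, $\hat z$ ranges over a fixed finite set by Lemma 7(i). Hence $|\hat z_l(t)-z_l|\le\Gamma_0e^{-\mu_lt}$ for all $t$, uniformly over the initial states and signals considered. Lemma 1 gives (4).

(ii) Choose $\epsilon>0$ with $C_M+3\epsilon<\Lambda(\sigma)$, and take $N,\eta,\kappa$ from Lemma 8. Suppose that some protocol satisfies (4) on $\mathcal D(\eta,\kappa)$ for $\|x(0)\|\le1$. Let $\mathcal U$ be the real invariant subspace of $A$ belonging to the eigenvalues with real part greater than $-\sigma$.

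For $t=Nm\Delta$, let $\mathcal S_0$ be a maximal subset of the unit ball of $\mathcal U$ whose distinct points satisfy
$$\|e^{At}(x-x')\|>2\Gamma e^{-\sigma t}.\tag{22}$$
This set is finite. By maximality, the balls of radius $2\Gamma e^{-\sigma t}$ around the points of $e^{At}\mathcal S_0$ cover the image of the unit ball of $\mathcal U$. Comparing volumes in $\mathcal U$ gives
$$|\mathcal S_0|\ge(2\Gamma)^{-\dim\mathcal U}\,2^{\Lambda(\sigma)Nm}.$$

For large $m$, Lemma 8 then yields two distinct states $x,x'\in\mathcal S_0$ with the same outputs, and hence the same input on $[0,t[$. Their trajectories differ at time $t$ by $e^{At}(x-x')$. By (22), they cannot both satisfy (4), a contradiction.

(iii) If $\Lambda(0)<C_M$, then (i) applies for small $\sigma>0$, by continuity and stabilizability. If $\Lambda(0)\ge C_M$, then some $c_l$ is positive because $C_M>0$. Thus $\Lambda(\sigma)>C_M$ for every $\sigma>0$, and (ii) applies. ∎

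The next result identifies when the threshold exceeds the benchmark (6).

**Proposition 1.** Assume (3). If (9) holds, then $C_M>(1-a-b)\log M$. Otherwise, $C_M=(1-a-b)\log M$.

*Proof.* See the Appendix. ∎

**Remark 1.** Suppose that a protocol transmits in every slot and achieves the rate $\sigma$ on every $\mathcal D(\eta,\kappa)$. In each block of $N$ slots, with $N$ large, let the attacker use one interval of length $\lfloor bN\rfloor\Delta$ and $\lfloor aN\rfloor-1$ pulses on other slots. This fixed signal lies in $\mathcal D(2N,2N\Delta)$ and leaves at most $(1-a-b)N+3$ slots per block unjammed. At most $M^{((1-a-b)N+3)m}$ output words can therefore occur in $m$ blocks. The volume argument above, followed by $N\to\infty$, gives $\Lambda(\sigma)\le(1-a-b)\log M$. Thus, under (9), Theorem 2 stabilizes processes that no such protocol can stabilize with the same packets.

**Remark 2.** Theorem 2(ii) covers event-triggered protocols on the slot grid. It also covers variable packet sizes of at most $R$ bits, by taking $M=2^{R+1}-1$. The offsets in Theorem 2(ii) may be large, and we do not determine the threshold for a prescribed pair $(\eta,\kappa)$.

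## IV. A simple retransmission protocol

The protocol of Theorem 2 relies on non-explicit codebooks. This section gives a protocol that uses only a scalar quantizer and a timer. We assume, as in [8], that an interval containing each $z_l$ is known.

### A. Coding parts

Fix $G\ge1$ with $MG\ge2$, and positive numbers $p_l$ with sum one. For each coordinate, both sides store an interval containing $z_l$ and a counter $L_l$, initially zero. The estimate $\hat z_l$ is the midpoint of the interval, and the input is given by (2).

Let $k$ be the slot of the latest reception, with $k=-1$ initially. A round proceeds as follows.

1. Both sides select the smallest index $l$ that minimizes $L_l/p_l$.

2. They divide its interval into $MG$ cells labeled $(j,s)$, with $1\le j\le G$ and $1\le s\le M$. Cell $(j,s)$ has relative length $\gamma_G^j$, which is possible by (10).

3. If $z_l$ lies in cell $(j,s)$, the encoder sends $s$ in the slots $k+j,\ k+j+G,\ k+j+2G,\dots$ until it receives an acknowledgment. It is silent in the other slots.

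4. The decoder reads $s$ from the packet and recovers $j$ from the elapsed time modulo $G$. Both sides replace the interval by the cell and add $j$ to $L_l$.

### B. Stability analysis

**Theorem 3.** Assume (3), let $A+BK+\sigma I$ be Hurwitz, and suppose that
$$\Lambda(\sigma)<C':=\Big(1-\frac1T-G\frac{\Delta}{\tau_D}\Big)\log\frac1{\gamma_G}.\tag{23}$$
Choose the $p_l$ as in (21). Then, for all $\eta,\kappa$, the protocol satisfies (4) uniformly over $\mathcal D(\eta,\kappa)$ and over the known set of initial states.

*Proof.* A completed round lasts $j$ slots, plus $G$ slots per lost packet. The unfinished round has lasted at most $G$ slots, plus $G$ per lost packet. Packets lost in the same DoS interval belong to the same round, so they are at least $G$ slots apart. By Lemma 2, after the first $N$ slots,
$$\sum_lL_l\ge(1-b-Ga)N-G(\eta+2)-\kappa/\Delta.$$

The selection rule keeps the ratios $L_l/p_l$ within $G/\min_ip_i$ of each other. Their average with weights $p_l$ is $\sum_iL_i$. Hence $L_l\ge p_l(1-b-Ga)N-O(1)$.

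The interval of coordinate $l$ has shrunk by the factor $\gamma_G^{L_l}$. It follows that $|\hat z_l(t)-z_l|\le\Gamma_0e^{-\mu_lt}$ with a uniform constant $\Gamma_0$, and Lemma 1 applies. ∎

**Remark 3.** For $G=1$ the protocol transmits in every slot, and (23) with $\sigma=0$ is (6). As $G\to\infty$, we have $\gamma_G\to1/(M+1)$. By (11), the best rate in (23) and $C_M$ therefore both tend to $(1-b)\log(M+1)$ as $a\to0$. In this limit silence is worth a full extra symbol, although the attacker can forge it.

**Remark 4.** For $M=1$ and $b=0$, the rates in (23) are those of the rubber method for the Z-channel [24], [25]. In the same case, the triples with $\alpha=\beta$ in Lemma 3 yield the rate achieved in [19]. Those works limit only the total number of errors. Treating DoS in that way would give the factor $1-G(a+b)$ in (23). Spacing the retransmissions improves it to $1-b-Ga$.

## V. Numerical example

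We take the process used in [8],
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad\Delta=0.1,$$
for which $\Lambda(0)\approx0.2885$. The table lists the smallest total payload $R$, in bits per packet, with $M=2^R$.

| $T$ | $\tau_D$ | Theorem 1 | Transmitting in every slot, (6) | Exact minimum, Theorem 2 |
|---|---|---|---|---|
| 1.29 | 0.96 | 4 | 3 | 3 |
| 1.29 | 10 | 2 | 2 | 1 |
| 2 | 10 | 2 | 1 | 0 |

The first row uses the DoS parameters of [8]. Condition (9) fails for $M=4$, so $C_4\approx0.241$ and no protocol is stabilizing with two bits. Three bits suffice, since $C_8>0.36$.

In the second row the attacks are less frequent but occupy the same fraction of time. For $M=G=2$ we have $1/\gamma_G=1+\sqrt3$, and the rate in (23) is about $0.297$. One bit therefore suffices. It is also necessary, because $C_1\le1-b<0.225$.

In the third row, $M=1$ and $G=2$ give $1/\gamma_G=(1+\sqrt5)/2$ and a rate of about $0.333$. Packets without payload are enough, even though the network may be jammed half of the time.

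## VI. Conclusions

For disturbance-free linear processes on a slotted network with acknowledgments, we determined exactly which packet alphabets permit exponential convergence under DoS of limited frequency and duration with arbitrary offsets. The sum $1/T+\Delta/\tau_D$ governs protocols that transmit in every slot. Protocols that may stay silent have a strictly higher threshold precisely in the region (9).

Process disturbances, delayed acknowledgments and prescribed offsets are not treated here. It also remains to find an explicit protocol that approaches $C_M$ for all DoS parameters.

## Appendix

*Proof of Proposition 1.*

**Strict inequality under (9).** Lemma 3 covers the case $M(a+b)<1$, which includes $M=1$. Let $M\ge2$ and $(M+1)a+b<1$. For small $X>0$, take
$$\beta=\gamma=\frac1{M+X},\qquad\alpha=\gamma-\frac XM\Big(1-\frac XM\Big).$$
Then $G=1$ and $r=(1-X/M)^{-1}$, and substitution gives $MF=1$. The value is $(1-b)\log(M+X)+a\log\alpha$. At $X=0$ it equals $(1-a-b)\log M$, and its derivative there is
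$$\frac{1-b-(M+1)a}{M}\log e>0.$$

**Equality otherwise.** If (9) fails, then $M\ge2$, and $(a,b)$ lies in the convex polygon with vertices
$$(1,0),\qquad(0,1),\qquad(1/M,0),\qquad\big((M-1)/M^2,\ 1/M^2\big).$$
By Lemma 3, it suffices to show that every admissible triple satisfies
$$\alpha^a\beta^b\le\gamma M^{1-a-b}.\tag{24}$$
If $\gamma\ge1/M$, this follows from $\alpha,\beta\le\gamma$. Assume $\gamma<1/M$, and put
$$X=1/\gamma-M,\qquad\zeta=\gamma X=1-M\gamma.$$
Lemma 3 gives $M\alpha\le1-X$, so $0<X<1$.

After taking logarithms, (24) is affine in $(a,b)$. We therefore only need to check the vertices. At the first two, it reads $\alpha\le\gamma$ and $\beta\le\gamma$. At the third, it follows from
$$M\alpha\le1-X\le1-M\zeta\le(1-\zeta)^M.\tag{25}$$
At the fourth, it reads $\alpha^{M-1}\beta\le\gamma^{M^2}M^{M(M-1)}$, or equivalently
$$M(\alpha^{M-1}\beta)^{1/M}\le(1-\zeta)^M.\tag{26}$$
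If $\beta\le\alpha$, this follows from (25). If $G\ge2$, then $\alpha\le\gamma^2$, and
$$\alpha^{M-1}\beta\le\gamma^{2M-1}\le\gamma^{M^2}(M+1)^{(M-1)^2}\le\gamma^{M^2}M^{M(M-1)}.$$
The last step uses $(M+1)^{M-1}\le M^M$, a case of the inequality of arithmetic and geometric means.

It remains to treat $G=1$ and $\beta>\alpha$. Put $s=1-1/r$. By (7), $\beta-\alpha=s(1-s)$. Moreover, $s\le1/2$, because $r$ is the smaller root of the quadratic (7). Admissibility is equivalent to
$$M\alpha\le(1-\zeta-X)(1-s)+\zeta.$$
Let $P=(M-1)\alpha+\beta=M\alpha+s(1-s)$. Using $\zeta(M+X)=X$, we obtain
$$P\le1-M\zeta+(s-\zeta)(X-s).\tag{27}$$
If $s>X/M$, we use instead
$$P=M\beta-(M-1)s(1-s)\le1-\zeta-(M-1)\frac XM\Big(1-\frac XM\Big).$$
The last expression equals the right-hand side of (27) at $s=X/M$. In either case, $P$ is at most the maximum of that right-hand side over $0\le s\le X/M$. On this range,
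$$(s-\zeta)(X-s)\le\Big(\frac XM-\zeta\Big)(X-\zeta)=\zeta^2\,\frac{X(M+X-1)}{M}\le\zeta^2.$$
Consequently,
$$P\le1-M\zeta+\zeta^2\le(1-\zeta)\big(1-(M-1)\zeta\big)\le(1-\zeta)^M.$$
The left-hand side of (26) is at most $P$, again by the inequality of arithmetic and geometric means. This proves (26). ∎
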